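# Donation monotonicity and its exact price in equitable relief allocation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether relief can be allocated equitably in such a way that an additional donation harms no location. We use the model of Li, Delage, Zhu, Pinedo and Ma, in which a common stock is reallocated freely after demand is observed and equity is judged by the Shortage Severity Measure (SSM). Storage is assumed to be sufficient. Already with two locations, the no-harm requirement can raise the largest SSM by an unbounded factor. We then determine the exact worst-case price of a *nested* rule, which never reduces a delivery when the stock grows.

For a known distribution with finitely many scenarios, one nested rule keeps the expected shortage of every location within a factor $e$ of its lexicographically optimal value, at every stock level. For an arbitrary ambiguity set, plans for finitely many stock levels can be merged into a nested rule. If their SSM values are below one, merging multiplies the largest SSM by at most $e/\varepsilon$ at tolerances enlarged by the factor $1+\varepsilon$. Alternatively, $e$ times the stock matches their largest SSM, and four times the stock matches them lexicographically. All four constants are best possible, even under a weaker no-harm requirement.

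**Key words:** humanitarian operations, equity, resource monotonicity, distributionally robust optimization

## 1 Introduction

A humanitarian organization seldom knows its final stock when it plans a response. Pledges arrive late or fall through, and supplies promised to a district are hard to withdraw. The organization therefore needs an allocation for every possible stock level, and no district should lose when the stock grows.

Li et al. (2022) propose an equitable model for one given stock level. It minimizes the locations' SSM values lexicographically. They report that in their case study every location's expected shortage falls as donations increase, and they present this as a benefit of equity. Their test, however, rations each realized demand afresh by equalizing shortages, and that procedure is monotone by construction. The test leaves open whether monotonicity is compatible with the objective that the model optimizes.

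### 1.1 Research Questions

- *Can a donation harm a location under an SSM-optimal plan?* If so, we want to know whether a nearly optimal plan can avoid the harm.
- *What does it cost to rule out such harm?* The cost can be paid in shortage, in tolerance or in stock. We seek the exact worst-case amount of each.

### 1.2 Our Contributions

1. *Model:* We define a strong and a weak form of donation monotonicity. Even the weak form is incompatible with a constant-factor guarantee for the largest SSM (Proposition 1).

2. *Solution approach:* For a known finite distribution, a network-flow construction gives a nested rule that is within a factor $e$ of the lexicographic optimum of expected shortages, for all locations and stock levels simultaneously (Theorem 1). For arbitrary ambiguity sets and finitely many stock levels, we obtain the constants $e/\varepsilon$, $e$ and $4$ (Theorems 2 and 3). The first of these requires SSM values below one. Theorem 4 gives matching lower bounds.

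3. *Managerial insights:* A dispatch order can be fixed without knowing the final stock, with no increase in total shortage and with a bounded concession on equity.

Section 2 reviews related work and Section 3 sets up the problem. Section 4 constructs the rules, Section 5 shows that their guarantees are tight, and Section 6 concludes. The proofs are collected in the appendix.

**Notations** We write $[m]=\{1,\dots,m\}$ and $x^+=\max(x,0)$. Inequalities, maxima and minima of vectors are componentwise. The letter $e$ is Euler's number.

## 2 Literature Review

### 2.1 Shortage and Equity

The SSM derives from the satisficing measures of Brown and Sim (2009). It is a worst-case buffered probability of exceedance (Mafusalov and Uryasev, 2018). Qi (2017) and Li et al. (2022) minimize such measures lexicographically with fixed resources. Manshadi et al. (2023) ration a known stock among demands that arrive sequentially.

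### 2.2 Resource Monotonicity

Moulin and Thomson (1988) show that resource monotonicity can conflict with efficiency and fairness. For linear objectives in flow networks, lexicographic optima are well understood (Megiddo, 1974; Fujishige, 1980; Gallo et al., 1989). Li, Plaxton and Sinha (2022) prove that lexicographic sharing over several rounds is resource monotone in each agent's total. In our setting this corresponds to monotonicity of means. It does not control individual deliveries or tail risk.

### 2.3 Incremental and Online Allocation

Nested approximate solutions are commonly built by combining optima along a geometric grid (Chrobak et al., 2006; Lin et al., 2010). Chrobak et al. establish the tight constants $4$ and $e$ for online bidding and for the size of incremental medians. When the future is unknown, load balancing with assignment restrictions loses a logarithmic factor (Azar et al., 1995). Goel et al. (2005) and Banerjee et al. (2026) study that problem under majorization.

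### 2.4 Distinction of Our Work from Past Literature

The geometric grid is borrowed. Theorems 2 and 3 adapt it to the SSM, and our lower bound of $4$ adapts a reduction of Chrobak et al. In that method, however, all locations move along the grid together, so it controls a single objective. Theorem 1 lets each location use its own grid point and loses nothing in the constant.

The other main additions are the lower bounds $e$ and $e/\varepsilon$. They hold for one divisible stock, even when only the locations' risks are required to be monotone. We are not aware of earlier bounds on the price of donation monotonicity in this model.

## 3 Problem Formulation

### 3.1 Policies and the Shortage Severity Measure

Let $\mathcal L$ be a finite set of locations with tolerances $\tau_i>0$. The demand vector $d\ge0$ is a bounded function of the outcome, whose distribution lies in a nonempty set $\mathcal F$. An instance is *finite* if $\mathcal F$ consists of one distribution on finitely many scenarios $s$, with probabilities $p_s>0$. This is the special case of the scenario-wise ambiguity set of Li et al. (2022) in which each support is a point.

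In their model any facility can supply any location. We assume that the affordable facilities can hold every stock level considered, so only the total stock $R$ matters. A *policy for $R$* is a measurable delivery vector $z$ with
$$0\le z\le d,\qquad \sum_i z_i\le R$$
in every outcome. Its shortage is $u=d-z$.

For a bounded random variable $v\ge0$, put
$$W_v(\alpha)=\min_{\eta\ge0}\Big\{\alpha\eta+\sup_{\mathbb P\in\mathcal F}\mathbb E_{\mathbb P}(v-\eta)^+\Big\}.$$
Then $W_v(\alpha)/\alpha$ is the worst-case conditional value-at-risk (CVaR) at tail probability $\alpha$. The SSM at tolerance $\theta>0$ is
$$\rho_\theta(v)=\inf\{\alpha\in(0,1]:W_v(\alpha)\le\alpha\theta\},\qquad \inf\emptyset:=1 .$$
It is monotone and quasi-convex in $v$ (Li et al., 2022, Proposition 1).

Write $\bar\rho_\tau(u)=\max_i\rho_{\tau_i}(u_i)$, and let $\alpha^*(R)$ be its infimum over policies for $R$. Vectors are compared lexicographically after sorting in nonincreasing order. The model of Li et al. minimizes $(\rho_{\tau_i}(u_i))_i$ in this order, so its solutions attain $\alpha^*(R)$.

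**Lemma 1.** *Let $v\ge0$ be bounded and $\theta>0$.*

*(i) For $\alpha\in(0,1)$, we have $\rho_\theta(v)\le\alpha$ if and only if $W_v(\alpha)\le\alpha\theta$.*

*(ii) Let $x=\sup_{\mathbb P\in\mathcal F}\mathbb E_{\mathbb P}(v-\theta)^+/\theta$. Then $\rho_{(1+\varepsilon)\theta}(v)\le x/\varepsilon$ for every $\varepsilon>0$. If $\rho_\theta(v)<1$, then $x\le\rho_\theta(v)$.*

The proof is in Appendix B.1.

### 3.2 Monotonicity Modeling

**Definition 1 (Nested and Monotone Rules).** *A rule assigns to every $R\ge0$ a policy $z^R$ for $R$, with shortage $u^R$. The rule is*

- *nested if $z^R\le z^{R'}$ in every outcome whenever $R<R'$;*
- *monotone if $W_{u_i^R}(\alpha)$ is nonincreasing in $R$ for all $i$ and all $\alpha\in(0,1]$;*
- *non-wasteful if $\sum_i z_i^R=\min\{R,\sum_i d_i\}$ always.*

Under a monotone rule, a donation raises no location's CVaR at any level, and hence no location's SSM at any tolerance. Nested rules are monotone. They can also be executed while donations are still arriving, since no shipment is ever recalled. Our upper bounds use nested rules, and our lower bounds apply to all monotone rules.

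**Lemma 2.** *If $\hat z^1\le\dots\le\hat z^K$ are policies for $R_1<\dots<R_K$, then some nested non-wasteful rule has $z^{R_k}\ge\hat z^k$ for all $k$.*

The proof is in Appendix B.1. We can now answer the first research question.

**Proposition 1.** *For every $\beta\ge1$ there is a finite instance with two locations and two scenarios with the following property. Any policies with $\bar\rho_\tau(u^R)\le\beta\alpha^*(R)$ for $R=4$ and $R=5$ give location 1 an SSM of zero at $R=4$ and a positive SSM at $R=5$. In particular, no monotone rule meets both bounds.*

The instance is given in Appendix A.

**Remark 1.** The conflict needs some demand to be small relative to the total deficit $S_R=(\sum_i d_i-R)^+$. Let $T=\sum_i\tau_i$. On a range of $R$ where $\tau_iS_R/T\le d_i$ always holds, the shortages $u_i=\tau_iS_R/T$ are feasible and decrease with $R$. They attain $\alpha^*(R)$, because $v\mapsto W_v(\alpha)$ is monotone, subadditive and positively homogeneous.

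## 4 Solution Approach

For $\xi\in[0,1)$ let $\Gamma=\{e^{l+\xi}:l\in\mathbb Z\}$. For $x>0$, let $\langle x\rangle$ be the smallest point of $\Gamma$ strictly above $x$. If $\xi$ is uniform, then $\ln(\langle x\rangle/x)$ is uniform on $(0,1]$. This gives the standard identity
$$\mathbb E_\xi\sum_{c\in\Gamma,\ c\le\langle x\rangle}c=\frac{e}{e-1}\,\mathbb E_\xi\langle x\rangle=ex. \tag{1}$$
We average deliveries over $\xi$, so the resulting rules are deterministic.

### 4.1 A Guarantee for Every Location

Consider a finite instance. The *load* of location $i$ under a policy is $\mathbb E u_i/\tau_i$. Let $\ell(R)$ be the unique attainable load vector that minimizes $\sum_i\tau_i\ell_i^2$. The next lemma records classical properties of this vector (see Fujishige, 1980) in the form we need.

**Lemma 3.**

*(i) A policy with loads $\ell(R)$ uses all the stock in every scenario in which some location is short. If $i$ receives stock in a scenario in which $j$ is short, then $\ell_j(R)\le\ell_i(R)$.*

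*(ii) Among attainable load vectors, $\ell(R)$ is the lexicographic minimum. It also minimizes $\sum_i\tau_i\phi(\ell_i)$ for every convex nondecreasing $\phi$.*

*(iii) Each $\ell_i(R)$ is nonincreasing and continuous in $R$.*

The proof is in Appendix B.2. Although the optimal loads are monotone, attaining them can require moving a location's shortage from one scenario to another as $R$ changes. The following construction avoids such moves.

**Construction 1.** Take stock levels $R_1<\dots<R_K$, and let $S^k_s=(\sum_i d_i(s)-R_k)^+$.

1. For $c>0$ and $k\in[K]$, form a network $N(c,k)$. It has an arc of capacity $p_sS_s^k$ from the source to each scenario $s$. It has an arc of capacity $p_sd_i(s)$ from $s$ to each location $i$, and an arc of capacity $c\tau_i$ from $i$ to the sink.
2. Start from the zero flow. For $k=K,K-1,\dots,1$, augment the current flow along shortest paths, with a fixed tie-breaking order, to a maximum flow $f^{c,k}$ of $N(c,k)$. Write $f^c=f^{c,1}$.
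3. Set $\hat u_i^k=0$ if $\ell_i(R_k)=0$. Otherwise set
$$\hat u_i^k(s)=\frac1{p_s}\max\big\{f^c_{si}:c\in\Gamma,\ c\le\langle\ell_i(R_k)\rangle\big\}.$$
4. Average the deliveries $d-\hat u^k$ over $\xi$ and apply Lemma 2.

Different locations read their shortages from different flows. The main step of the proof is to show that these shortages still cover the deficit of every scenario.

**Theorem 1.** *Every finite instance has a nested non-wasteful rule with*
$$\mathbb E u_i^R\le e\,\tau_i\,\ell_i(R)\qquad\text{for all } i\in\mathcal L\text{ and all }R\ge0 .$$

For a finite list of stock levels, nestedness and these bounds are linear constraints. Once the vectors $\ell(R_k)$ are known, the best factor for the given instance is therefore found by one linear program of polynomial size.

Applying Theorem 1 to the demand in excess of the tolerances gives a guarantee for the whole SSM vector.

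**Corollary 1.** *Every finite instance has a nested non-wasteful rule with the following property. For every $R\ge0$, every $\varepsilon>0$, every convex nondecreasing $\phi$, and every policy for $R$ whose shortage $v$ satisfies $\bar\rho_\tau(v)<1$,*
$$\sum_i\tau_i\,\phi\Big(\frac{\varepsilon}{e}\,\rho_{(1+\varepsilon)\tau_i}(u_i^R)\Big)\le\sum_i\tau_i\,\phi\big(\rho_{\tau_i}(v_i)\big).$$

With equal tolerances, this bounds the sum of the $j$ largest SSM values for every $j$ at once. Both results are proved in Appendix B.3.

### 4.2 Guarantees under Ambiguity

Now let $\mathcal F$ be arbitrary. Suppose that policies $z^1,\dots,z^K$ with shortages $v^1,\dots,v^K$ are given for stock levels $0<R_1<\dots<R_K$. They may be exact or approximate solutions of the model of Li et al., computed separately. Let $\alpha_k=\bar\rho_\tau(v^k)$.

**Theorem 2.** *If all $\alpha_k<1$, some nested non-wasteful rule satisfies*
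$$\bar\rho_{(1+\varepsilon)\tau}(u^{R_k})\le\frac e\varepsilon\,\alpha_k\qquad\text{for all }k\in[K]\text{ and all }\varepsilon>0 .$$

**Theorem 3.** *(i) Some nested non-wasteful rule satisfies $\bar\rho_\tau(u^{eR_k})\le\alpha_k$ for all $k$.*

*(ii) Under some nested non-wasteful rule, the SSM vector of $u^{4R_k}$ is lexicographically at most that of $v^k$ for all $k$.*

The proofs are in Appendix B.4.

## 5 Tightness Results

No constant in Section 4 can be lowered, even without ambiguity and even if nestedness is relaxed to monotonicity.

**Theorem 4.** *In each case below there is a finite instance, with finitely many stock levels $R$, in which no monotone rule has the stated property at all of these levels.*

*(i) For $\beta<e$: $\ \max_i\mathbb Eu_i^R/\tau_i\le\beta\max_i\ell_i(R)$.*

*(ii) For $\varepsilon>0$ and $\beta<e/\varepsilon$: $\ \bar\rho_{(1+\varepsilon)\tau}(u^R)\le\beta\alpha^*(R)$. Here $\alpha^*(R)<1$ at all the levels.*

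*(iii) For $1\le\gamma<e$: $\ \bar\rho_\tau(u^{\gamma R})\le\alpha^*(R)$.*

*(iv) For $1\le\gamma<4$: the SSM vector of $u^{\gamma R}$ is lexicographically at most that of every policy for $R$.*

The proof is in Appendix B.5. By Theorem 1 and part (i), protecting every location has the same worst-case price as protecting only the worst-off one. By Theorem 2 and part (ii), the trade-off between tolerance and severity is exactly the hyperbola $\beta\varepsilon=e$.

## 6 Managerial Insights and Conclusions

The results have three consequences for practice.

- Re-solving the SSM model after a donation can take a location from fully protected to exposed. An organization that wants monotonicity has to impose it.
- Imposing it adds nothing to the total shortage, since all our rules are non-wasteful.
- Some slack is essential. With the original stock and tolerances, the loss in SSM is unbounded. If the SSM values are below one, any fixed relative margin on the tolerances bounds the loss independently of the number of locations.

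These are worst-case statements. The instances of Theorem 4 use many locations and widely separated parameters, and Remark 1 gives a regime in which the minimax SSM is attained at no cost. We prove the guarantee for every location only for a known finite distribution. Its extension to the scenario-wise ambiguity set remains open, as does the joint trade-off between stock and tolerance.

## Appendix

Appendix A gives the two-location instance, and Appendix B contains the remaining proofs. For finite instances we use the standard representation of CVaR,
$$W_v(\alpha)=\max\{\mathbb E[\psi v]:0\le\psi\le1,\ \mathbb E\psi\le\alpha\}. \tag{2}$$
It shows that $W_v$ is concave and nondecreasing, and that $W_v(\alpha)=\mathbb Ev$ when $\mathbb P(v>0)\le\alpha$.

## A A donation that harms a location

*Proof of Proposition 1.* Let $\tau=(1,1/(2\beta))$, and choose $p>0$ with $8\beta^2p<1-p$. Demand is $(5,0)$ with probability $1-p$ and $(4,4)$ with probability $p$.

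At $R=5$, assign the deficit of the second scenario to location 1. This shows $\alpha^*(5)\le3p$. At $R=4$, assign it to location 2. Location 1 is then never short by more than 1, so $\alpha^*(4)\le8\beta p$.

Take policies as in the statement. At $R=4$, location 1 has an SSM below $1-p$, and it is short by at least 1 in the first scenario. A shortage above 1 in the first scenario would make its SSM at least $1-p$. A shortage above 1 in the second would make its mean exceed 1, and its SSM would be one. Its shortage is therefore at most 1 in both, and its SSM is zero.

Suppose its SSM is also zero at $R=5$. Then location 2 is short by at least 2 in the second scenario. For $\alpha<4\beta p$ this gives $W_{u_2}(\alpha)\ge2\min(\alpha,p)>\alpha\tau_2$. The SSM of location 2 is thus at least $4\beta p>\beta\alpha^*(5)$, a contradiction. □

## B Proofs

### B.1 Proofs of Lemmas 1 and 2

*Lemma 1.* The function $W_v$ is finite and concave on $(0,\infty)$, hence continuous, and $W_v(\alpha)/\alpha$ is nonincreasing. This gives (i).

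Taking $\eta=\theta$ gives $W_v(\alpha)\le(\alpha+x)\theta$. This is at most $\alpha(1+\varepsilon)\theta$ when $\alpha\ge x/\varepsilon$, which proves the first claim in (ii).

For the second claim, let $\rho_\theta(v)<\alpha<1$. By (i), the minimizing $\eta$ is at most $\theta$, so $x\theta\le W_v(\alpha)\le\alpha\theta$. Let $\alpha$ decrease to $\rho_\theta(v)$. □

*Lemma 2.* In each outcome, join $0,\hat z^1,\dots,\hat z^K,d$ by line segments. Let $z^R$ be the point on this nondecreasing path whose coordinates sum to $\min\{R,\sum_id_i\}$. □

### B.2 Proof of Lemma 3

(i) Giving unused stock to a short location lowers $\sum_i\tau_i\ell_i^2$. Moving stock from $i$ to $j$ in scenario $s$ changes this sum at the rate $2p_s(\ell_i-\ell_j)$, which must be nonnegative.

(ii) Write $\ell=\ell(R)$, fix $c\ge0$, and let $A=\{i:\ell_i>c\}$. By (i), in each scenario either nobody in $A$ is short or $A$ receives the whole stock. Every attainable $\ell'$ therefore satisfies
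$$\sum_{i\in A}\tau_i\ell_i'\ge\sum_{i\in A}\tau_i\ell_i. \tag{3}$$
Hence $\sum_i\tau_i(\ell'_i-c)^+\ge\sum_i\tau_i(\ell_i-c)^+$. On any finite set of nonnegative points, $\phi$ agrees with a constant plus a nonnegative combination of functions $(\cdot-c)^+$ with $c\ge0$. The claim about $\phi$ follows.

Now suppose that $\ell'$ is lexicographically at most $\ell$, and that the two agree wherever $\ell$ takes one of its $r-1$ largest distinct values. The other entries of $\ell'$ are then at most the $r$th value. By (3), or by nonnegativity if that value is zero, the vectors also agree where $\ell$ takes the $r$th value. Induction gives $\ell'=\ell$.

(iii) Let $R<R'$ have optimal loads $\ell,\ell'$ and policies $z,z'$. Suppose that $A=\{i:\ell_i'>\ell_i\}$ is nonempty. In some scenario $A$ receives less in total under $z'$ than under $z$. In that scenario some $i\in A$ has $z_i'<z_i$, so $z'$ uses all of $R'$. Consequently some $j\notin A$ has $z_j'>z_j$. Applying (i) to both policies gives
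$$\ell_i'\le\ell_j'\le\ell_j\le\ell_i,$$
a contradiction.

Continuity follows because each $\ell_i$ is nonincreasing and $\sum_i\tau_i\ell_i(R)=\mathbb E(\sum_id_i-R)^+$ is continuous. □

### B.3 Proofs of Theorem 1 and Corollary 1

Fix $k$ and write $\ell=\ell(R_k)$. Call a scenario or location *$c$-blocked* if the residual graph of $f^{c,k}$, with the source deleted, has no path from it to the sink.

**Claim 1.** *If $s$ is not $c$-blocked, then $\sum_if^c_{si}\ge p_sS_s^k$.*

The source arc of $s$ is saturated by $f^{c,k}$, since otherwise there would be an augmenting path. Later augmenting paths never return to the source, so they do not reduce the flow on this arc.

**Claim 2.** *If $s$ is $c$-blocked and $i$ is not, then $f^c_{si}=p_sd_i(s)$.*

No residual arc leaves the blocked set, except toward the source. Hence $f^{c,k}$ saturates the arc from $s$ to $i$. A later augmenting path that entered this set could not leave it. By induction, no later path changes an arc incident to the set.

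**Claim 3.** *If $\ell_i<c$, then $i$ is not $c$-blocked.*

Let $f=f^{c,k}$ and $g_{sj}=p_su_j(s)$, where $u$ is the shortage of a policy with loads $\ell$. Draw an arc $s\to j$ if $g_{sj}>f_{sj}$, and an arc $j\to s$ if $g_{sj}<f_{sj}$. Give it weight $|g_{sj}-f_{sj}|$. All these arcs are residual arcs of $f$.

Suppose that $i$ is blocked, and let $Q$ be the set of nodes reachable from $i$ along these arcs, including $i$. Every node of $Q$ is blocked. If $j\to s\to j'$, then under $u$ location $j$ receives stock in scenario $s$ and $j'$ is short there. Lemma 3(i) gives $\ell_{j'}\le\ell_j$. Thus $\ell_j<c$ for every location $j\in Q$.

A blocked location saturates its sink arc. Its net outgoing weight is therefore $\tau_j(c-\ell_j)$, which is positive for $j\in Q$. Each scenario has net outgoing weight $p_sS_s^k-\sum_jf_{sj}\ge0$. So $Q$ has positive net outgoing weight, although no arc leaves it. This contradiction proves the claim.

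*Feasibility.* Fix $\xi$. Clearly $0\le\hat u^k\le d$. We show that
$$\sum_i\hat u_i^k(s)\ge S_s^k\qquad\text{for every }s. \tag{4}$$
Assume $S_s^k>0$, and let $I=\{i:d_i(s)>0\}$. Each $i\in I$ is either short in $s$ or receives stock while another location is short. By Lemma 3(i), $\ell_i>0$ in both cases. Put $c_i=\langle\ell_i\rangle$. By Claim 3, $i$ is not $c_i$-blocked. Claim 2 then gives
$$\hat u_i^k(s)=d_i(s)\qquad\text{whenever $s$ is $c_i$-blocked}. \tag{5}$$

If (5) applies to every $i\in I$, then (4) holds. Otherwise, let $c$ be the smallest of the $c_i$ at which $s$ is not blocked. For $c_i\ge c$, the definition of $\hat u^k$ gives $p_s\hat u_i^k(s)\ge f^c_{si}$. For $c_i<c$, the same inequality follows from (5). Summing over $I$ and using Claim 1 proves (4). So $d-\hat u^k$ is a policy for $R_k$.

*Nestedness and loads.* By Lemma 3(iii), $\hat u^k$ is nonincreasing in $k$. For $\ell_i>0$, the sink capacities give
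$$\mathbb E\hat u_i^k\le\sum_{c\in\Gamma,\ c\le\langle\ell_i\rangle}\ \sum_sf^c_{si}\le\tau_i\sum_{c\in\Gamma,\ c\le\langle\ell_i\rangle}c .$$
The fixed tie-breaking makes $\hat u^k$ measurable in $\xi$. Averaging preserves feasibility and nestedness, so (1) and Lemma 2 prove the bound at $R_1,\dots,R_K$.

*All stock levels.* Apply this result to the successive dyadic subdivisions of $[0,\max_s\sum_id_i(s)]$. Nested non-wasteful rules are 1-Lipschitz in $R$, so a subsequence converges uniformly. The limit is nested and non-wasteful, and it satisfies the bound at all dyadic points. Continuity of $\ell$ extends the bound to the whole interval. For larger $R$ there is no shortage. This proves Theorem 1. □

*Corollary 1.* Apply Theorem 1 to the demands $d'=(d-\tau)^+$, with optimal loads $\ell'(R)$. Once $d'$ is fully served, continue along the segment from $d'$ to $d$. The resulting rule has $\mathbb E(u_i^R-\tau_i)^+\le e\tau_i\ell_i'(R)$. By Lemma 1(ii),
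$$\frac\varepsilon e\,\rho_{(1+\varepsilon)\tau_i}(u_i^R)\le\ell_i'(R).$$
If a policy $z$ has shortage $v$, then $\min(z,d')$ is a policy for the demands $d'$. Its loads are $\mathbb E(v_i-\tau_i)^+/\tau_i\le\rho_{\tau_i}(v_i)$, again by Lemma 1(ii). Now apply Lemma 3(ii). □

### B.4 Proofs of Theorems 2 and 3

A policy for $R_k$ is also a policy for every larger stock. Replacing $z^k$ by the best of $z^1,\dots,z^k$, we may assume that the SSM vectors are lexicographically nonincreasing in $k$. In particular, $\alpha_1\ge\dots\ge\alpha_K$. Each average below involves only finitely many distinct policies.

*Theorem 2.* For $c\ge0$, let $y^c=z^j$ for the smallest $j$ with $\alpha_j\le c$. Let $y^c=d$ if there is no such $j$. By Lemma 1(ii),
$$\sup_{\mathbb P}\mathbb E_{\mathbb P}(d_i-y_i^c-\tau_i)^+\le c\tau_i .$$
Define $\hat z^k=\min\{y^c:c\in\Gamma,\ c\le\langle\alpha_k\rangle\}$ if $\alpha_k>0$, and $\hat z^k=y^0$ otherwise.

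Since $y^c=y^0$ for all small $c$, the vectors $\hat z^k$ are nondecreasing in $k$. Each lies below some $z^j$ with $j\le k$, so it is a policy for $R_k$. Its shortage is a maximum of shortages $d-y^c$, and the excess of a maximum over $\tau_i$ is at most the sum of the excesses.

Average over $\xi$ and apply Lemma 2. Convexity and (1) give $\sup_{\mathbb P}\mathbb E_{\mathbb P}(u_i^{R_k}-\tau_i)^+\le e\alpha_k\tau_i$. Lemma 1(ii) completes the proof. □

*Theorem 3.* Now let $y^c=z^j$ for the largest $j$ with $R_j\le c$, and $y^c=0$ if there is none. Put $\hat z^k=\max\{y^c:c\in\Gamma,\ c\le\langle R_k\rangle\}$. These vectors are nondecreasing in $k$. Each lies above some $z^j$ with $j\ge k$, and its total is at most the sum of the grid points up to $\langle R_k\rangle$.

For (i), average over $\xi$. The total is at most $eR_k$ by (1), and quasi-convexity keeps every SSM at most $\alpha_k$. For (ii), use the grid $\{2^l:l\in\mathbb Z\}$ without averaging. The total is then at most $4R_k$. In both cases apply Lemma 2. □

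### B.5 Proof of Theorem 4

For an integer $m\ge2$, set $h=m^{-1/2}$ and $q=e^h$, and define
$$w_j=q^{-j}-q^{-j-1}\ \ (j<m),\qquad w_m=q^{-m},\qquad \lambda_k=\frac{q^{k+1}}{eh},\qquad \Lambda=\frac1m\sum_{j=1}^m\lambda_jw_j .$$

**Lemma 4.** *As $m\to\infty$, $\Lambda\to1/e$. For each $k\in[m]$ there are numbers $x_{lj}\ge0$, indexed by $l\le k$ and $l\le j\le m$, with $\sum_jx_{lj}=1$ for each $l$ and $\sum_lx_{lj}\le\lambda_kw_j$ for each $j$.*

*Proof.* We have $\Lambda=\big((m-1)(q-1)+q\big)/(ehm)\to1/e$. Since $et\le e^t$ for all $t$,
$$k-l+1\le\frac{q^{k-l+1}}{eh}=\lambda_k\sum_{j\ge l}w_j .$$
The rows can therefore be filled greedily in the order $k,k-1,\dots,1$. □

The same elementary inequality underlies the lower bounds of Chrobak et al. (2006) for bidding and of Bansal et al. (2007) for speed scaling.

**A building block.** Fix $\delta\in(0,1/4)$ and $\Delta,J>0$, and put $\Delta_k=\delta^{k-m}\Delta$. A *block* consists of:

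- locations $j\in[m]$ with tolerances $w_j$;
- stock levels $r_0>\dots>r_m$ with $r_{k-1}-r_k=\Delta_k$;
- scenarios $k\in[m]$, where scenario $k$ has probability $p_k=J/\Delta_k$ and total demand $r_{k-1}$, divided equally among the locations $j\ge k$.

We always take the stock levels so large that, at all levels considered, every positive demand exceeds every deficit. A deficit can then be divided arbitrarily among the locations with positive demand. The total probability $\pi$ of the block is at most $2J/\Delta$.

At stock $r_k$, scenario $l\le k$ has deficit $\Delta_l+\dots+\Delta_k\le\Delta_l/(1-\delta)$, and the later scenarios have none. Divide these deficits in the proportions $x_{lj}$. Their contribution to the mean shortage of location $j$ is at most
$$a_kw_j,\qquad\text{where } a_k:=\frac{J\lambda_k}{1-\delta}. \tag{6}$$

Next, take any monotone rule in any finite instance that contains the block. Let $W_j^k$ be the function $W$ of location $j$'s shortage at stock $r_k$. We claim that
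$$\sum_{j=1}^mW_j^j(\pi)\ge(1-2\delta)\,mJ. \tag{7}$$

For $j\ge k$, let $y_{kj}$ be $p_k$ times the shortage of $j$ in scenario $k$ at stock $r_k$. Then $\sum_{j\ge k}y_{kj}\ge J$. Put $\pi_k=p_1+\dots+p_k$ and $\pi_0=0$, so that $\pi_{k-1}\le2\delta p_k$.

A maximizer $\psi$ in (2) for $W_j^k(\pi_{k-1})$ is at most $2\delta$ on scenario $k$. Raising it to 1 on that scenario, and then using monotonicity of the rule, gives
$$W_j^k(\pi_k)\ge W_j^k(\pi_{k-1})+(1-2\delta)y_{kj}\ge W_j^{k-1}(\pi_{k-1})+(1-2\delta)y_{kj}.$$
Summing over $k\le j$ and then over $j$ proves (7).

**Part (i).** Take one block with $\pi<1$, and zero demand with the remaining probability. By (6) and Lemma 3(ii), $\max_i\ell_i(r_j)\le a_j$. A rule with the stated property has $W_j^j(\pi)\le W_j^j(1)\le\beta a_jw_j$. Then (7) gives
$$(1-2\delta)(1-\delta)\le\beta\Lambda,$$
which fails for large $m$ and small $\delta$.

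**Part (ii).** We add frequent scenarios that use up almost all of the original tolerances. A policy designed for one stock level can steer their deficits away from the blocks that are active at that level. A monotone rule cannot do this for all blocks.

*The instance.* We may assume $\beta>0$. Given $m$ and $\delta$, set
$$G=\lceil1/\delta\rceil,\quad \Delta=\frac{2}{\delta\beta\lambda_1},\quad D=G\sum_k\Delta_k,\quad w=\min_jw_j,\quad B=\Big\lceil\frac D{\delta w}\Big\rceil .$$
There are $G$ phases with $B$ blocks each, all on disjoint locations and scenarios. The blocks of phase $g$ share their stock levels and a parameter $J_g$. Phase 1 starts at a large stock $R_0$, and each later phase starts where the previous one ends. All levels thus lie in $[R_0-D,R_0]$.

For each $j\in[m]$, add a *common scenario* of probability $1/(2m)$. Its total demand is
$$R_0+(1-2\delta)(G-1)Bw_j,$$
divided equally among the $GB$ copies of location $j$.

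Write $a_{gk}=J_g\lambda_k/(1-\delta)$. Choose $J_1<\dots<J_G$ with
$$2DJ_{g-1}/\Delta\le\delta w\lambda_1J_g\qquad(g\ge2). \tag{8}$$
Scale them down together until the blocks have total probability at most $1/2$, every $a_{gk}<1$, and every $\beta a_{gk}\le\delta/(2m)$. The remaining probability carries zero demand.

*The optimum.* We show that $\alpha^*\le a_{gk}$ at level $k$ of phase $g$. The deficit of common scenario $j$ is at most
$$(1-2\delta)(G-1)Bw_j+D\le(1-\delta)(G-1)Bw_j .$$
Divide it equally among the copies of $j$ outside phase $g$. Each is then short by at most $(1-\delta)w_j$.

- In phase $g$, divide the block deficits as in (6). Taking $\eta=0$ shows that these locations have SSM at most $a_{gk}$.
- Later phases have no block deficits, so their locations have SSM zero.
- In earlier phases, divide the block deficits arbitrarily. Each deficit is at most $D$. By (8), the shortage $v$ of a copy of $j$ satisfies $\mathbb E(v-(1-\delta)w_j)^+\le a_{gk}\delta w_j$. Taking $\eta=(1-\delta)w_j$ shows that its SSM is at most $a_{gk}$.

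*Monotone rules.* Suppose that a monotone rule has the stated property at these levels. Consider its shortages at stock $R_0$. In common scenario $j$, their average over the $GB$ copies of $j$ is at least $(1-3\delta)w_j$. Hence in some block these shortages $t_1,\dots,t_m$ satisfy
$$\sum_j\lambda_jt_j\ge(1-3\delta)\,m\Lambda. \tag{9}$$

Fix that block, with its parameters $J$ and $a_k$. For a location $j$ in it, write $W=W_j^j$ and $b=\beta a_j$. Our choices give $\pi\le\delta b$ and $b\le\delta/(2m)$. Lemma 1(i) and monotonicity of the rule give, respectively,
$$W(b)\le b(1+\varepsilon)w_j,\qquad W\Big(\frac1{2m}\Big)\ge\frac{t_j}{2m}.$$
The average slope $\sigma$ of $W$ on $[b,1/(2m)]$ is nonnegative, and these bounds imply
$$\sigma\ge2m\Big(W\Big(\frac1{2m}\Big)-W(b)\Big)\ge t_j-\delta(1+\varepsilon)w_j .$$
By concavity,
$$W(\pi)\le W(b)-(1-\delta)b\sigma\le\beta a_j\big[(1+\delta)(1+\varepsilon)w_j-(1-\delta)t_j\big].$$
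Sum over $j$, and use (7) and (9):
$$(1-2\delta)(1-\delta)\le\beta\Lambda\big[(1+\delta)(1+\varepsilon)-(1-\delta)(1-3\delta)\big].$$
As $m\to\infty$ and $\delta\to0$, the left side tends to 1 and the right side tends to $\beta\varepsilon/e<1$. This is a contradiction.

**Part (iii).** Here locations and scenarios exchange their roles in Lemma 4. Choose $m$ with $\gamma\Lambda<1$. For small $\delta\in(0,1/2)$, put
$$b_k=\tfrac12+\delta^{k+1}\quad(0\le k\le m),\qquad \tau_i=\tfrac12\delta^{-i}\quad(i\in[m]).$$
Scenario $j\in[m]$ has probability $w_j/2$, and the remaining probability carries zero demand. Location $i$ demands $jc_i$ in each scenario $j\ge i$ and nothing elsewhere. The constant $c_i$ is fixed by $\mathbb Ed_i=b_{i-1}\tau_i$. Since $c_i\ge1/(4m\delta)$, we may take $\delta$ so small that all $c_i>\gamma\lambda_m$ and $1-\delta>\gamma\Lambda$.

Demand is positive with probability below $1/2$. By Lemma 1(i) and (2),
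$$\rho_{\tau_i}(u_i)\le b_k\iff\mathbb Ez_i\ge(b_{i-1}-b_k)\tau_i=\tfrac12\big(1-\delta^{k+1-i}\big). \tag{10}$$
The condition is vacuous for $i>k$. For $i\le k$ it is met by $z_i(j)=x_{ij}/w_j$, and these deliveries use at most $\lambda_k$ in each scenario. Hence $\alpha^*(\lambda_k)\le b_k$.

Suppose that a monotone rule has the stated property at $\lambda_1,\dots,\lambda_m$. Let $z^k$ be its policy at stock $\gamma\lambda_k$, and set
$$C_i^k(j)=\sum_{j'\ge j}w_{j'}z_i^k(j').$$
Because $c_i>\gamma\lambda_m$, the shortage of $i$ is positive and increasing along the scenarios $j\ge i$. For $j\ge i$, formula (2) therefore shows that its function $W$, evaluated at $\frac12\sum_{j'\ge j}w_{j'}$, equals a constant minus $C_i^k(j)/2$. Monotonicity makes $C_i^k(j)$ nondecreasing in $k$. Thus
$$C_i^j(j)\le w_jz_i^j(j)+C_i^{j+1}(j+1)\qquad(i\le j<m).$$
Together with (10), this gives $1-\delta\le C_i^i(i)\le\sum_{j\ge i}w_jz_i^j(j)$. Summing over $i$ yields
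$$m(1-\delta)\le\gamma\sum_jw_j\lambda_j=\gamma m\Lambda,$$
a contradiction.

**Part (iv).** Fix $\gamma'\in(\gamma,4)$. Theorem 4(b) of Chrobak et al. (2006) provides an $m$ with the following property. For every $\mathcal B\subseteq[m]$ containing $m$, there is a $T\in[m]$ such that the elements of $\mathcal B$, up to and including the first one that is at least $T$, sum to more than $\gamma'T$.

Take $m$ groups of locations, where group $k$ has $2^k$ members. There is one scenario for each choice of one member from every group, and all $N$ scenarios are equally likely. The chosen member of group $k$ demands $k$, and the other members demand nothing. All tolerances equal $(1-\gamma/\gamma')/N$.

Call a location *saved* if its SSM is below one. Its mean shortage is then at most its tolerance. A saved member of group $k$ therefore receives at least $k\gamma/\gamma'$ whenever it is chosen.

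Stock $k$ suffices to save all of group $k$. A rule with the stated property at the levels $1,\dots,m$ must thus save at least $2^k$ locations with stock $\gamma k$. One of them lies in a group $b_k\ge k$. If the rule is monotone, that location remains saved at all larger stocks.

For each $T$, some scenario chooses a saved member from each of the groups $b_1,\dots,b_T$ at stock $\gamma T$. So the distinct values among $b_1,\dots,b_T$ sum to at most $\gamma'T$. The set $\mathcal B=\{\max_{k\le T}b_k:T\in[m]\}$ then contradicts the choice of $m$. □
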